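\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\title{Constant-Free Bilinear Algorithms for Multiplying $n \times n$ Complex Matrices Need $\Omega(n^2\log n)$ Additions in Every Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strassen's seven products for $2\times2$ matrices can be formed and combined with 15 additions. Karstadt and Schwartz brought this down to 12 by writing the two factors and the product in other bases, and the same idea gives the lowest counts known for $3\times3$ matrices at rank 23. Raz's $\Omega(n^2\log n)$ lower bound for algorithms with bounded coefficients assumes the standard basis. To our knowledge, no superquadratic lower bound has been available when arbitrary changes of basis are free.

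In this work we prove one, in characteristic zero. A bilinear algorithm for $n\times n$ matrices whose linear steps are additions, subtractions and sign changes needs at least $\frac12n^2\log_2n-3n^2$ additions, even if it is given three arbitrary invertible complex changes of basis for free. With scalings by constants from any fixed finite set, $\Omega(n^2\log n)$ linear steps are still needed. We also prove a trade-off in which everything after the multiplications is free and may use arbitrary coefficients. If the factors of the $r$ products are formed from the matrix entries by $a$ additions and subtractions alone, then $r(a+n^2\log\log n)=\Omega(n^4\log n)$.
\end{abstract}

\section{Introduction}
Strassen's algorithm~\cite{Strassen69} multiplies $2\times2$ matrices with seven multiplications and 18 additions\footnote{Subtractions are counted as additions, and $\log$ has base 2.}. These two numbers are known as the rank and the arithmetic complexity of the algorithm. At rank 7 the least possible arithmetic complexity is 15~\cite{Probert,Bshouty}. Karstadt and Schwartz~\cite{KS} got past this bound by letting the algorithm receive its inputs and deliver its output in other bases. In a recursive implementation the conversions only affect lower-order terms, so they are not counted, and the optimum drops to 12.

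For $3\times3$ matrices at Laderman's rank 23~\cite{Laderman}, M{\aa}rtensson, Stankovski Wagner and Stapleton~\cite{MSS} reached 59 additions in the standard basis, fewer than had then been achieved with a change of basis. The records have since fallen to 55 in the standard basis~\cite{KI,Sidebottom55} and 51 in other bases~\cite{SP,Sidebottom51}. Tomar, Rousseau and Rudich~\cite{TRR} showed by computer that rank 23 is optimal over $\Z$, and that it requires at least 50 additions in the standard basis. This line of work raises a general question: how few additions can be left once both the algorithm and the bases are chosen in the best way?

For general $n$, combining $r$ products into $n^2$ outputs takes at least $r-n^2$ additions in any basis, and $r\ge3n^2-o(n^2)$~\cite{Landsberg}. Such arguments give bounds of order $n^2$ only. Building on Morgenstern's determinant bound~\cite{Morgenstern}, Raz~\cite{Raz} proved that $\Omega(n^2\log n)$ operations are needed in the standard basis if all constants have bounded absolute value. B\"urgisser and Lotz~\cite{BL} proved the analogous bound for cyclic convolution and polynomial multiplication, and allowed a limited number of unbounded constants. Jansen and Regan~\cite{JR} extended some of their bounds to circuits with restricted classes of free linear maps at the inputs.

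Bounds of this kind do not in general survive a change of basis. Cyclic convolution needs no additions at all in the Fourier basis. Moreover, bounding the absolute values of the constants no longer restricts an algorithm. At a constant factor in cost, all its constants can be made small, and the resulting scalar can be absorbed into one of the bases.

We show that matrix multiplication nevertheless stays hard in every basis. Call a bilinear algorithm \emph{constant-free} if its linear steps are additions, subtractions and sign changes, as in the $2\times2$ and $3\times3$ algorithms above. Other constants $c$ are charged by their logarithmic Weil height $h(c)$. This is $\log\max(|p|,|q|)$ for a reduced fraction $p/q$, and zero for a root of unity. The model is specified in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Consider a bilinear algorithm for multiplying $n\times n$ complex matrices, with arbitrary invertible complex changes of basis, that uses $s$ additions.
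\begin{enumerate}
\item[(a)] If it is constant-free, then
\[
s\ \ge\ \tfrac12n^2\log n-3n^2 .
\]
\item[(b)] If its scalings are by algebraic numbers $c_1,\dots,c_m$, then the same lower bound holds for $s+h(c_1)+\dots+h(c_m)$.
\item[(c)] If it has $m$ scalings, all by elements of a finite set $S\subset\C$, then the same lower bound holds for $s+h_Sm$, where $h_S$ depends only on $S$.
\end{enumerate}
\end{theorem}

The proof shows that a change of basis enters the lower bound only through its determinant. It does so for the ordinary absolute value and for every $p$-adic one. A determinant cannot be small in all of these at once, and the product formula removes it from the bound.

Beniamini and Schwartz~\cite{BS} went further than~\cite{KS}, allowing the uncounted maps to increase the dimension. If all three maps may do so without limit, then no additions remain. Our second result allows this without limit on the output side. Equivalently, the whole computation after the products is free and has unrestricted coefficients.

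\begin{theorem}\label{thm:tradeoff}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ be linear forms in the entries of the $n\times n$ matrices $A$ and $B$ respectively, computed from these entries by constant-free linear programs with $a$ additions in total. If every entry of $AB$ is a complex linear combination of the products $u_iv_i$, then
\[
r\,(a+n^2\log\log n)\ \ge\ c\,n^4\log n .
\]
In particular $r+a=\Omega(n^2\sqrt{\log n})$, and $r=O(n^2)$ forces $a=\Omega(n^2\log n)$.
\end{theorem}

Table~\ref{tab:bounds} compares the bounds. They are asymptotic, and say nothing new about $n=3$ or about algorithms that are valid only in positive characteristic. Like Raz's bound, they would follow for large $n$ from a proof that the exponent of matrix multiplication exceeds 2, and we do not claim that they are tight.

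\begin{table}[ht!]
\centering
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}Xll}
\toprule
Constants in the counted steps & Not counted & Operations & Source\\
\midrule
Bounded absolute value & Nothing & $\Omega(n^2\log n)$ & \cite{Raz}\\
$\pm1$ & Three changes of basis & $\frac12n^2\log n-3n^2$ & Thm.~\ref{thm:main}(a)\\
Any fixed finite set & Three changes of basis & $\Omega(n^2\log n)$ & Thm.~\ref{thm:main}(c)\\
$\pm1$ & All steps after the products & $\Omega(n^2\sqrt{\log n})$ & Thm.~\ref{thm:tradeoff}\\
\bottomrule
\end{tabularx}
\caption{Lower bounds for bilinear algorithms multiplying $n\times n$ matrices in characteristic zero. The second row counts additions only.}
\label{tab:bounds}
\end{table}

Parts (a) and (b) of Theorem~\ref{thm:main} are proved in Section~\ref{sec:basis}, and Theorem~\ref{thm:tradeoff} in Section~\ref{sec:tradeoff}. Finally, the Appendix proves part (c) and applies the method to polynomial multiplication. There, with roots of unity as constants, the resulting bound is tight up to a constant factor.

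\section{Algorithms with a Change of Basis}\label{sec:model}
A \emph{linear program} is a sequence of steps. Each step is an addition $x\pm y$ or a scaling $cx$ with $c\in\C$, where $x$ and $y$ are inputs or earlier results. The program is constant-free if all its scalings are by $-1$. It computes a matrix if each row of the matrix, read as a linear form, is an input or a result.

A \emph{bilinear algorithm} of rank $r$ for a bilinear map $\beta:\C^{N_1}\times\C^{N_2}\to\C^{N_3}$ consists of matrices $U,V,W$ with $r$ rows and $N_1,N_2,N_3$ columns, linear programs for $U$, $V$ and $W^\top$, and invertible complex square matrices $\varphi,\psi,\nu$, such that
\[
\beta(x,y)=\nu^\top W^\top\big((U\varphi x)\circ(V\psi y)\big).
\]
Here $\circ$ is the entrywise product. The additions and scalings of the algorithm are those of its three programs, while the changes of basis $\varphi,\psi,\nu$ cost nothing. Put $X=U\varphi$, $Y=V\psi$ and $Z=W\nu$, with columns $X_p,Y_q,Z_k$. In terms of the coefficient tensor $T$ of $\beta$, the algorithm is correct when
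\begin{equation}\label{eq:brent}
T_{pqk}=\langle X_p,Y_q,Z_k\rangle:=\sum_{i=1}^rX_{ip}Y_{iq}Z_{ik}\qquad\text{for all }p,q,k.
\end{equation}

We work with two kinds of absolute value. In the \emph{complex case} the field is $\C$ with its usual absolute value. For an $r\times N$ matrix $X$ with $r\ge N$ we then put $\vol(X)=\det(X^*X)^{1/2}$. By the Cauchy--Binet formula, this is the Euclidean norm of the vector of $N\times N$ minors. In the \emph{ultrametric case} the field has an absolute value with $|x+y|\le\max(|x|,|y|)$, and $\vol(X)$ is the largest absolute value of an $N\times N$ minor. In both cases $\vol(U\varphi)=\vol(U)\,|\det\varphi|$.

The following two lemmas are standard. The first is Morgenstern's argument, in the form used in~\cite[Section~3]{BL}. The second is the transposition principle~\cite[Chapter~13]{BCS}.

\begin{lemma}\label{lem:morgenstern}
Let an $r\times N$ matrix $U$, $r\ge N$, be computed with $a$ additions and with scalings $c_1,\dots,c_m$. Put $\kappa=\sum_k\log\max(1,|c_k|)$. In the complex case every $N\times N$ minor of $U$ has absolute value at most $2^{a+\kappa}$, and
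\[
\log\vol(U)\le a+\kappa+\tfrac N2\log(er/N).
\]
In the ultrametric case $\log\vol(U)\le\kappa$.
\end{lemma}
\begin{proof}
Follow the largest absolute value of a determinant of $N$ forms available so far. It starts at 1. By multilinearity, a scaling by $c$ multiplies it by at most $\max(1,|c|)$. An addition at most doubles it, and does not increase it in the ultrametric case. Lastly, $U$ has $\binom rN\le(er/N)^N$ maximal minors.
\end{proof}

We delete unused products and steps. Thus every product, and every step of the program for $W^\top$, is used as an operand or as an output.

\begin{lemma}\label{lem:transpose}
If the program for $W^\top$ has $a_3$ additions, then $W$ can be computed with $a_3+N_3-r$ additions and the same scalings, apart from sign changes.
\end{lemma}
\begin{proof}
Reverse all edges of the program. A value used $k\ge1$ times becomes a sum of $k$ terms, costing $k-1$ additions. If there are $m$ scalings, then there are $2a_3+m+N_3$ uses of $r+a_3+m$ values.
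\end{proof}

\section{The Lower Bound in Every Basis}\label{sec:basis}
Throughout this section $T$ is a tensor with entries in $\{0,1\}$, and $N=N_1\le N_2,N_3$. We make two assumptions. First, $T$ is \emph{tight}: there are injective integer weights $w_1,w_2,w_3$ on its three index sets such that $w_1(p)+w_2(q)+w_3(k)=0$ whenever $T_{pqk}=1$. Second, there is a probability distribution $P$ on the support of $T$ whose three marginals are uniform on the index sets. We write $H(P)$ for its entropy.

The use of triangular bases for tight tensors in the next proof goes back to Strassen~\cite{Strassen91}; see also Sawin and Tao~\cite{ST}.

\begin{lemma}\label{lem:volume}
If $X,Y,Z$ satisfy \eqref{eq:brent}, then they have full column rank, and
\[
\Lambda:=\frac{\log\vol(X)}{N_1}+\frac{\log\vol(Y)}{N_2}+\frac{\log\vol(Z)}{N_3}
\]
is at least $\frac12(H(P)-\log N)$ in the complex case and at least $0$ in the ultrametric case.
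\end{lemma}
\begin{proof}
Let $X'$ be any matrix obtained from $X$ by adding to each column a linear combination of the columns of smaller weight. Define $Y'$ and $Z'$ likewise. These changes preserve volumes. For $(p,q,k)$ in the support of $T$ we have
\begin{equation}\label{eq:one}
\langle X'_p,Y'_q,Z'_k\rangle=1 .
\end{equation}
Indeed, expanding the left side gives $T_{pqk}$ plus multiples of entries of $T$ of negative total weight, and those entries vanish. Every index occurs in the support, so no choice of $X',Y',Z'$ has a zero column. Hence $X,Y,Z$ have full column rank.

In the complex case, use Gram--Schmidt to give each of $X',Y',Z'$ orthogonal columns, of lengths $\xi_p,\eta_q,\zeta_k$. Then $\vol(X)=\prod_p\xi_p$, and likewise for $Y$ and $Z$. Since $P$ has uniform marginals,
\begin{equation}\label{eq:average}
\Lambda=\E_{(p,q,k)\sim P}\log(\xi_p\eta_q\zeta_k).
\end{equation}
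Normalize the columns to obtain $\hat X,\hat Y,\hat Z$. For fixed $p$, the numbers $\langle\hat X_p,\hat Y_q,\hat Z_k\rangle$ are the entries of $\hat Y^\top\operatorname{diag}(\hat X_p)\hat Z$. This matrix has Frobenius norm at most 1, because $\hat X_p$ is a unit vector and $\hat Y,\hat Z$ have operator norm 1. Summing over $p$ and using \eqref{eq:one} gives
\[
\sum_{T_{pqk}=1}(\xi_p\eta_q\zeta_k)^{-2}\le N .
\]
By Jensen's inequality,
\[
\log N\ \ge\ \log\E_P\frac{(\xi_p\eta_q\zeta_k)^{-2}}{P(p,q,k)}\ \ge\ H(P)-2\Lambda .
\]

In the ultrametric case, process the columns of $X$ by increasing weight. In the current column, pick an entry of largest absolute value $\xi_p$ as pivot, and subtract multiples of the column to clear the pivot row in all later columns. The pivot rows of the resulting $X'$ form a triangular matrix whose determinant has absolute value $\prod_p\xi_p$. No maximal minor is larger, by the ultrametric inequality. So $\vol(X)=\prod_p\xi_p$. Treating $Y$ and $Z$ in the same way, we again have \eqref{eq:average}. Now \eqref{eq:one} gives $1\le\xi_p\eta_q\zeta_k$ on the support, and therefore $\Lambda\ge0$.
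\end{proof}

We recall some facts about heights~\cite[Chapter~1]{BG}. Each place $v$ of a number field $L$ has an absolute value $|\cdot|_v$, extending the usual or a $p$-adic one on $\Q$, and a weight $d_v=[L_v:\Q_v]/[L:\Q]$. The archimedean places come from embeddings of $L$ into $\C$, and their weights sum to 1. All other places are ultrametric. The product formula and the definition of the height read
\[
\sum_vd_v\log|x|_v=0\quad(x\in L^\times),\qquad h(c)=\sum_vd_v\log\max(1,|c|_v).
\]
Summing local estimates in this way to remove the choice of basis is also how heights are defined in geometric invariant theory~\cite{Burnol,Zhang}.

\begin{proposition}\label{prop:general}
If a bilinear algorithm for $T$ has $s$ additions and algebraic scalings $c_1,\dots,c_m$, then
\[
s+\sum_{k=1}^mh(c_k)\ \ge\ \frac N2\big(H(P)-\log N\big)-2N-N_3 .
\]
\end{proposition}
\begin{proof}
Given an absolute value on a field containing the scalings and the entries of $\varphi,\psi,\nu$, put
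\[
\delta=\frac{\log|\det\varphi|}{N_1}+\frac{\log|\det\psi|}{N_2}+\frac{\log|\det\nu|}{N_3},\qquad\kappa=\sum_{k=1}^m\log\max(1,|c_k|).
\]
By Lemma~\ref{lem:transpose}, the matrices $U,V,W$ can be computed with $s+N_3-r$ additions in total. In the complex case, Lemma~\ref{lem:morgenstern} and $N\le N_j$ give
\[
\Lambda\le\delta+\frac{s+N_3-r+\kappa}{N}+\frac32\log\frac{er}{N}.
\]
The function $\frac32\log(ex)-x$ has its maximum at $x=3/(2\ln2)$, where it is less than 2. So Lemma~\ref{lem:volume} yields
\begin{equation}\label{eq:arch}
\frac N2\big(H(P)-\log N\big)-2N-N_3-s\ \le\ N\delta+\kappa .
\end{equation}
In the ultrametric case the same lemmas yield
\begin{equation}\label{eq:nonarch}
0\ \le\ N\delta+\kappa .
\end{equation}

The entries of $U,V,W$ are algebraic. Thus \eqref{eq:brent} is a polynomial system over $\overline\Q$ in the entries of $\varphi,\psi,\nu$. It has a complex solution with nonzero determinants, so by the Nullstellensatz it has such a solution over $\overline\Q$. We may therefore assume that all the data lie in one number field $L$.

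Every embedding of $L$ into $\C$ preserves \eqref{eq:brent}, as $T$ has integer entries. Hence \eqref{eq:arch} holds at every archimedean place of $L$, and \eqref{eq:nonarch} holds at every other place. Multiply these inequalities by $d_v$ and add them. The left sides sum to the left side of \eqref{eq:arch}. The terms $N\delta$ cancel by the product formula, and the terms $\kappa$ sum to $\sum_kh(c_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
The support of matrix multiplication consists of the triples $((i,j),(j,k),(i,k))$ with $0\le i,j,k<n$. It is tight, with weights
\[
w_1(i,j)=i+nj,\qquad w_2(j,k)=-nj+n^2k,\qquad w_3(i,k)=-i-n^2k .
\]
The uniform distribution on the support has uniform marginals and entropy $3\log n$. Proposition~\ref{prop:general} with $N=N_2=N_3=n^2$ gives (b), and (a) follows because $h(-1)=0$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:arch} holds for arbitrary complex scalings. If all $m$ of them have absolute value at most 2, and $|\det\varphi\det\psi\det\nu|\le1$, it gives $s+m\ge\frac12n^2\log n-3n^2$. So Raz's bound for bilinear circuits also survives free maps of determinant one, however ill-conditioned they are.
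\end{remark}

\begin{remark}
Dropping bilinearity costs only a constant factor. Consider any straight-line program of additions, subtractions and multiplications, without constant inputs, that multiplies $n\times n$ complex matrices in some bases. Its values are polynomials in $x,y$ with zero constant term. Keep the part linear in $x$, the part linear in $y$ and the bilinear part of each value. An addition becomes at most three additions, and a multiplication becomes at most two products and one addition. By Theorem~\ref{thm:main}(a), the program has at least $\frac16n^2\log n-n^2$ steps.
\end{remark}

\section{A Trade-Off between Rank and Input Additions}\label{sec:tradeoff}
In Theorem~\ref{thm:tradeoff} nothing is known about $\vol(W)$, so we count values instead of measuring volumes. A short program keeps all its values small on many integer matrices. On these matrices, a sum of a few vectors of products has few possible values. Yet it determines the corresponding sum of matrix products, which we show to have many.

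\begin{proposition}\label{prop:sumset}
For all sufficiently large $n$ the following holds, with $t=\lceil4\log n\rceil$. Let $K$ be an integer with $Q:=2K+1\ge2^{20}$. Let $\mathcal A$ and $\mathcal B$ each consist of at least $Q^{0.99n^2}$ integer $n\times n$ matrices with entries in $[-K,K]$. Then the sums
\[
A^{(1)}B^{(1)}+\dots+A^{(t)}B^{(t)},\qquad A^{(l)}\in\mathcal A,\quad B^{(l)}\in\mathcal B,
\]
take at least $n^{n^2/6}$ distinct values.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff} from Proposition~\ref{prop:sumset}]
Put $N=n^2$, $K=2^{\lceil300(1+a/N)\rceil}$ and $Q=2K+1$. Let $G$ be the integer matrix whose rows are the $N$ inputs of the program for the $u_i$ and the results of its additions. Each $u_i$ is a row of $G$ up to sign. There are at most $2^{N+a}$ maximal minors, each of absolute value at most $2^a$ by Lemma~\ref{lem:morgenstern}. So $\vol(G)\le2^{(N+3a)/2}$.

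Vaaler's theorem~\cite{Vaaler} states that the intersection of a cube $[-\frac12,\frac12]^M$ with an $N$-dimensional linear subspace has $N$-dimensional volume at least 1. Hence $D=\{x\in\R^N:\|Gx\|_\infty\le K/2\}$ has volume at least $K^N/\vol(G)$. By averaging, some translate of $D$ contains at least this many integer points. Subtracting one of them from all of them gives a set $\mathcal A$ of integer matrices $A$ whose entries, and whose values $u_i(A)$, all lie in $[-K,K]$. By the choice of $K$,
\[
|\mathcal A|\ge(Q/3)^N2^{-(N+3a)/2}\ge Q^{0.99N}.
\]
Construct $\mathcal B$ from the $v_i$ in the same way.

Since $AB$ is a fixed linear function of the products, the sum $\sum_lA^{(l)}B^{(l)}$ is determined by the $r$ integers $\sum_lu_i(A^{(l)})v_i(B^{(l)})$. These lie in $[-tK^2,tK^2]$. Proposition~\ref{prop:sumset} therefore gives
\[
r\log(2tK^2+1)\ge\tfrac16n^2\log n,
\]
and $\log(2tK^2+1)=O(a/n^2+\log\log n)$.
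\end{proof}

It remains to prove Proposition~\ref{prop:sumset}. We first find convenient probability distributions on $\mathcal A$ and $\mathcal B$.

\begin{lemma}\label{lem:prune}
Let $\mathcal S$ be a nonempty set of words of length $m$ over $q$ letters, and let $\tau\ge1$. There are a nonempty $\mathcal S'\subseteq\mathcal S$ and a set $I\subseteq\{1,\dots,m\}$ with $|\mathcal S|\le2^mq^{|I|}\tau^{m-|I|}$, such that for $i\in I$ every prefix of length $i-1$ occurring in $\mathcal S'$ is followed in $\mathcal S'$ by at least $\tau$ different letters.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Call a word rich if at least $\tau$ words of $\mathcal S$ have the same first $m-1$ letters as it. Keep either the rich words or the others, whichever are more numerous, and put $m$ into $I$ in the first case. Let $\mathcal P$ be the set of prefixes of length $m-1$ of the kept words. Then $|\mathcal S|\le2q|\mathcal P|$ in the first case and $|\mathcal S|\le2\tau|\mathcal P|$ in the second. Apply the induction hypothesis to $\mathcal P$, and let $\mathcal S'$ consist of the kept words with prefix in $\mathcal P'$.
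\end{proof}

Call a random vector $x\in\Z^n$ \emph{branching} if there is a set $J$ of at least $3n/4$ indices with the following property. Given $x_1,\dots,x_{j-1}$, the coordinate $x_j$ is uniform on two distinct values if $j\in J$, and is determined otherwise.

Every set of at least $Q^{0.9n}$ integer vectors in $[-K,K]^n$ supports a branching vector. Indeed, Lemma~\ref{lem:prune} with $q=Q$ and $\tau=2$ gives an index set $J$ with $Q^{0.9n}\le4^nQ^{|J|}\le Q^{0.1n+|J|}$. We then generate $x$ coordinate by coordinate within $\mathcal S'$.

Next, read a matrix of $\mathcal A$ as a word whose letters are its rows. Lemma~\ref{lem:prune} with $q=Q^n$ and $\tau=Q^{0.9n}$ gives a set $I_A$ with
\[
0.99n^2\le n/20+n^2-0.1n(n-|I_A|).
\]
So $|I_A|\ge3n/4$ for $n\ge4$. Generating a matrix row by row, and doing the same for $\mathcal B$ with the rows in reverse order, we obtain random matrices $A\in\mathcal A$ and $B\in\mathcal B$ and sets $I_A,I_B$ of at least $3n/4$ indices such that:
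\begin{itemize}
\item for $i\in I_A$, row $A_i$ is branching given any value of $A_1,\dots,A_{i-1}$;
\item for $j\in I_B$, row $B_j$ is branching given any value of $B_{j+1},\dots,B_n$.
\end{itemize}

Write $\chi(z)=\exp(2\pi\sqrt{-1}\,z)$. The characteristic function of a random vector $x$ is $f(y)=\E\,\chi(x\cdot y)$. Part (a) of the next lemma adapts an inequality of Rao and Yehudayoff~\cite{RY} for inner products of independent random vectors.

\begin{lemma}\label{lem:fourier}
Let $x$ be branching, with index set $J$ and characteristic function $f$.
\begin{enumerate}
\item[(a)] For $j\in J$ there are nonzero integers $\Delta_j$, depending only on $x$, and real numbers $\alpha_j$, depending measurably and only on $x$ and $y_{j+1},\dots,y_n$, such that
\[
|f(y)|^2\le\E_x\prod_{j\in J}\Big(1-\tfrac12\sin^2\pi(\Delta_jy_j+\alpha_j)\Big)\qquad\text{for all }y\in\R^n .
\]
\item[(b)] If $n$ is sufficiently large, then for every nonzero integer $\Delta$ the set of $\theta\in[0,1)^n$ with $|f(\Delta\theta)|>\frac12$ has measure at most $n^{-n/3}$.
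\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a prefix $p$ of $x$ of length $j$, put $f_p=\E[\chi(\sum_{k>j}x_ky_k)\mid p]$. This is a function of $y_{j+1},\dots,y_n$. Now let $p$ have length $j-1$. If $j\notin J$, then $p$ has a single extension $p'$, and $|f_p|=|f_{p'}|$. If $j\in J$, then $p$ has two extensions $p',p''$, by values $z',z''$, and
\[
f_p=\tfrac12\big(\chi(z'y_j)f_{p'}+\chi(z''y_j)f_{p''}\big).
\]
Put $\Delta_j=z'-z''$ and $2\pi\alpha_j=\arg f_{p'}-\arg f_{p''}$, where $\arg0=0$. With $\gamma=\pi(\Delta_jy_j+\alpha_j)$, the inequality $\cos2\gamma\le\cos^2\gamma$ gives
\begin{align*}
|f_p|^2&=\tfrac14\big(|f_{p'}|^2+|f_{p''}|^2+2|f_{p'}||f_{p''}|\cos2\gamma\big)\\
&\le\big(1-\tfrac12\sin^2\gamma\big)\cdot\tfrac12\big(|f_{p'}|^2+|f_{p''}|^2\big).
\end{align*}
Iterating from the empty prefix proves (a).

(b) Multiplication by $\Delta$ preserves the measure on $(\R/\Z)^n$, so assume $\Delta=1$. If $|f(\theta)|>\frac12$, then the product in (a), taken at $y=\theta$, is at least $\frac18$ with probability at least $\frac18$ over $x$. When this happens,
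\[
\sigma:=\sum_{j\in J}\sin^2\pi(\Delta_j\theta_j+\alpha_j)\le2\ln8<5 .
\]
Now fix $x$ and let $\theta$ be uniform. Revealing $\theta_n,\theta_{n-1},\dots$ in turn shows that the numbers $\Delta_j\theta_j+\alpha_j$ are independent and uniform modulo 1. Since $|\sin\pi z|\ge2|z|$ for $|z|\le\frac12$,
\[
\Pr_\theta[\sigma<5]\le e^{5n}\,\E_\theta\,e^{-n\sigma}\le e^{5n}\Big(\int_\R e^{-4nz^2}dz\Big)^{|J|}\le e^{5n}n^{-3n/8}.
\]
By Fubini's theorem the measure in question is at most $8e^{5n}n^{-3n/8}$. This is below $n^{-n/3}$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:row}
Let $n$ be sufficiently large, let $f$ be the characteristic function of a branching vector, and let $B$ be the random matrix above. Put $\rho=(7/8)^{n/2}$. There is a function $b\ge0$ on $[0,1)^n$ with $\int b\le n\cdot n^{-n/3}$ such that
\[
\E_B|f(B\theta)|^2\le\rho+b(\theta)\qquad\text{for all }\theta\in[0,1)^n .
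\]
\end{lemma}
\begin{proof}
Take the branching vector $x$ independent of $B$. Apply Lemma~\ref{lem:fourier}(a) with $y_j=B_j\cdot\theta$, and let $F_j\in[0,1]$ be the factor with index $j$. For fixed $x$ and $\theta$, the number $\alpha_j$ depends only on $B_{j+1},\dots,B_n$, and $F_j$ depends only on $B_j,\dots,B_n$.

For $j\in J\cap I_B$, let $g_j$ be the characteristic function of $B_j$ given $B_{j+1},\dots,B_n$. Call $j$ \emph{good} if $|g_j(\Delta_j\theta)|\le\frac12$. This event is determined by $x$, $\theta$ and $B_{j+1},\dots,B_n$. If $j$ is good, then
\[
\E[F_j\mid B_{j+1},\dots,B_n]=\tfrac34+\tfrac14\operatorname{Re}\big(\chi(\alpha_j)g_j(\Delta_j\theta)\big)\le\tfrac78 .
\]
We also have
\[
\prod_{j\in J}F_j\le\prod_{j\in J\cap I_B}\big(F_j\,\mathbf 1[j\text{ good}]\big)+\mathbf 1[\text{some }j\in J\cap I_B\text{ is not good}].
\]
Average over $B_1,B_2,\dots$ in turn, each given the later rows. The first term on the right has expectation at most $(7/8)^{|J\cap I_B|}\le\rho$. Let $b(\theta)$ be the expectation of the second term over $x$ and $B$. For fixed $x$, $B$ and $j$, Lemma~\ref{lem:fourier}(b) shows that $j$ fails to be good on a set of $\theta$ of measure at most $n^{-n/3}$. This gives the bound on $\int b$.
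\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sumset}]
Take mutually independent copies $A^{(l)}$ of $A$ and $B^{(l)}$ of $B$, for $1\le l\le t$. Let $C=\sum_lA^{(l)}B^{(l)}$, with rows $C_i$. It suffices to prove that the entropy of $C$ is at least $\frac16n^2\log n$.

Write $\mathbf B$ for the tuple of all $B^{(l)}$, and $\mathbf A_{<i}$ for the first $i-1$ rows of all $A^{(l)}$. Together they determine $C_1,\dots,C_{i-1}$, so the chain rule gives
\begin{equation}\label{eq:chain}
H(C)\ge\sum_{i\in I_A}H(C_i\mid\mathbf A_{<i},\mathbf B).
\end{equation}
Fix $i\in I_A$ and condition on a value of $\mathbf A_{<i}$. The rows $A^{(l)}_i$ are then independent branching vectors, with characteristic functions $f_l$, and they are independent of $\mathbf B$. We have $C_i=\sum_lA_i^{(l)}B^{(l)}$. By Parseval's identity, the collision probability of $C_i$ given $\mathbf B$ is
\[
\operatorname{cp}(\mathbf B):=\sum_{z\in\Z^n}\Pr[C_i=z\mid\mathbf B]^2=\int_{[0,1)^n}\prod_{l=1}^t|f_l(B^{(l)}\theta)|^2\,d\theta .
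\]
Put $M_l(\theta)=\E_B|f_l(B\theta)|^2$. Lemma~\ref{lem:row} gives functions $b_l$ with $M_l\le\min(1,\rho+b_l)$. By induction on the number of factors, $\prod_lM_l\le\rho^t+\sum_lb_l$. Also $\rho^t\le(7/8)^{2n\log n}\le n^{-n/3}$. Since the $B^{(l)}$ are independent, for large $n$ we get
\[
\E\operatorname{cp}(\mathbf B)=\int\prod_{l=1}^tM_l(\theta)\,d\theta\le(1+tn)\,n^{-n/3}\le n^{-n/4}.
\]
Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality, each term of \eqref{eq:chain} is therefore at least $\frac n4\log n$. Hence $H(C)\ge\frac3{16}n^2\log n\ge\frac16n^2\log n$.
\end{proof}

\appendix

\section{Constants from an Arbitrary Finite Set}
We reduce part (c) of Theorem~\ref{thm:main} to part (b), by replacing the elements of $S$ with algebraic numbers whose heights are bounded independently of the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
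By Noether normalization, $\Q[S]$ is integral over a polynomial subring $R_0=\Q[z_1,\dots,z_d]$. For each $c\in S$, fix a monic polynomial over $R_0$ with root $c$. Let $\lambda:\Q[S]\to\overline\Q$ be any homomorphism sending every $z_i$ to a root of unity. The images of the coefficients of these polynomials have bounded conjugates, and become algebraic integers when multiplied by a fixed positive integer. The same then holds for their roots $\lambda(c)$. So $h(\lambda(c))\le h_S$ for all $c\in S$, with $h_S$ depending only on $S$.

Given an algorithm, let $R\subset\C$ be the ring generated over $\Q[S]$ by the entries of $\varphi,\psi,\nu$ and of their inverses. It is a finitely generated domain over $R_0$. By~\cite[Proposition~5.23]{AM}, there is a nonzero $g\in R_0$ such that every homomorphism $R_0\to\overline\Q$ not vanishing at $g$ extends to $R$. There are infinitely many roots of unity, so $g$ is nonzero at some tuple of them. Extend the evaluation at this tuple to $\lambda:R\to\overline\Q$. Applying $\lambda$ to the algorithm preserves \eqref{eq:brent}, the invertibility of the changes of basis, and the numbers $s$ and $m$. Every scaling now has height at most $h_S$, and part (b) applies.
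\end{proof}

\section{Polynomial Multiplication in Every Basis}
A change of basis removes all additions from cyclic convolution. For the full product of two polynomials, with roots of unity as constants, it saves at most a constant factor.

\begin{theorem}
Let $n\ge2$. A bilinear algorithm for multiplying two complex polynomials of degree less than $n$, with arbitrary invertible changes of basis and with scalings by roots of unity, needs at least $\frac14n\log n-5n$ additions. In this model $O(n\log n)$ steps suffice.
\end{theorem}
\begin{proof}
The upper bound is the fast Fourier transform, with the division by the transform length absorbed into $\nu$.

For the lower bound, the support $\{(i,j,i+j):0\le i,j<n\}$ is tight, with $w_1(i)=i$, $w_2(j)=j$ and $w_3(k)=-k$. Choose $p$ uniformly from $(0,1)$, and then let $i$ and $j$ be independent binomial variables with parameters $n-1$ and $p$. Given $p$, the sum $i+j$ is binomial as well. A binomial distribution averaged over a uniform $p$ is uniform, so the resulting distribution $P$ has uniform marginals.

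Put $\mu=(n-1)p(1-p)$. By Fourier inversion, every value of $j$ has probability, given $p$, at most
\[
\int_{-1/2}^{1/2}\big(1-4p(1-p)\sin^2\pi z\big)^{(n-1)/2}dz\le\int_\R e^{-8\mu z^2}dz\le\mu^{-1/2}.
\]
Therefore
\[
H(P)\ge H(i)+H(j\mid p)\ge\log n+\int_0^1\tfrac12\log\mu\,dp=\log n+\tfrac12\log(n-1)-\log e .
\]
Roots of unity have height zero. Proposition~\ref{prop:general} with $N=N_2=n$ and $N_3=2n-1$ now gives at least $\frac n4\log(n-1)-\frac n2\log e-4n\ge\frac n4\log n-5n$ additions.
\end{proof}

\end{document}
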